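# ON THE DIMENSION OF LP-TYPE FORMULATIONS OF DISCRETE LP-TYPE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halman's discrete LP-type (DLP-type) model yields linear time algorithms for optimization problems whose input contains both constraints and candidate solutions. We ask whether the ordinary LP-type model would suffice, given a suitable objective function on all $N$ input elements. For the planar discrete weighted 1-center problem with the $l_1$ or $l_\infty$ norm it would not. The least combinatorial dimension of an LP-type problem whose bases determine the optimal radius of every subinstance is $\Theta(\log N)$ in the worst case. The same bound holds for stopping simple stochastic games with two Max vertices and one Min vertex, when the actions of both players are input elements. The lower bounds extend to the total dimension used by adaptive and randomized reductions that see the input only through LP-type problems, each constraint of which depends on boundedly many input elements. We also classify all norms for the discrete 1-center problem, and all fixed pairs of DLP-type dimensions (required to hold in every subinstance). In contrast, the discrete weighted $p$-center problem on the line, for fixed $p$, and the line transversal problem for axis-parallel rectangles with prescribed slopes have formulations of bounded dimension.

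**Key words.** LP-type model, DLP-type model, center problems, stochastic games, lower bounds

**AMS subject classifications.** 68Q17, 68Q25, 52B55, 91A15

## 1. Introduction.

### 1.1. Two optimization models.

An LP-type problem [12] has a set of constraints, and adding a constraint can only raise its value. If every subset has a basis of bounded size, the problem is solvable with a linear expected number of primitive operations.

In a discrete problem the input also lists the permitted solutions, and adding one of these can only lower the value. Halman [8] introduced the DLP-type model for such problems. It has a set $D$ of *demand* elements and a set $S$ of *supply* elements. He gave randomized linear time algorithms for fixed-dimensional DLP-type problems that meet a *violation condition* (VC).

### 1.2. Can the second model be replaced by the first?

The natural objective function of a discrete problem is not monotone on $D\cup S$. This alone proves little, since LP-type formulations routinely use artificial objective functions. Consider the unweighted discrete 1-center problem on the line. Rank an instance first by its rightmost demand point, then by its leftmost one, and then by the closeness of its best center to their midpoint. This is an LP-type problem of dimension 3 on $D\cup S$.

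If this could always be done, the results of [8] could be improved to statements about the older model, with no need for the VC. We determine how far such an improvement can go.

Let $F$ assign to each subinstance of a finite input its optimal value. We write $\operatorname{lp}(F)$ for the least dimension of an LP-type problem on the input elements whose bases determine $F$ (Definition 3.1). The objective function is arbitrary. Both $D$ and $S$ count as input, as they must if a primitive operation is to see only the few elements handed to it.

### 1.3. Applications.

We consider the four applications of the DLP-type model listed in [8, section 1.3]. Table 1.1 gives the worst case of $\operatorname{lp}(F)$ over inputs with at most $N$ elements.

*Table 1.1. The dimension of the best LP-type formulation.*

| Problem | Dimension | Theorem |
|---|---|---|
| Discrete weighted 1-center, fixed polyhedral norm on $\mathbb R^m$, $m\ge2$ | $\Theta(\log N)$ | 7.1 |
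| Stopping simple stochastic games, two Max vertices and one Min vertex | $\Theta(\log N)$ | 8.1 |
| Discrete weighted $p$-center on the line | $O(p^2)$ | 9.1 |
| Line transversal of axis-parallel rectangles, prescribed slopes | $O(1)$ | 9.2 |

**Our contribution.** The main results are the two lower bounds in the table. The first says that a planar problem, solved in linear time in [8], has no fixed-dimensional LP-type formulation under any objective function. Both bounds survive auxiliary constraints that depend on boundedly many input elements, adaptive calls, and randomization (Theorem 4.2).

We also locate the boundary. Problems of DLP-type dimension $(1,1)$ have formulations of dimension 2. For every other fixed pair of positive dimensions the worst case is $\Theta(\log N)$, with or without the VC (Theorem 6.1). For the discrete 1-center problem in a fixed norm the worst case is $O(1)$, $\Theta(\log N)$, or $\Theta(N)$, and we determine which (Theorem 7.1).

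All of these statements concern dimension, not running time. In particular, the upper bounds make no claim about the cost of the primitives. The hard instances use exponentially large ratios of weights or probabilities.

**Organization of the paper.** Section 2 reviews the models and earlier work. Section 3 defines formulations and reductions. Section 4 contains the lower bound, and section 5 contains two general upper bounds. Sections 6–9 apply them.

## 2. Literature review.

### 2.1. LP-type and DLP-type problems.

Let $H$ be finite, and let $\nu$ map $2^H$ to a totally ordered set. An element $h$ *violates* $G$ if $\nu(G\cup\{h\})\ne\nu(G)$.

DEFINITION 2.1. *The pair $(H,\nu)$ is an* LP-type problem *if, for all $G\subseteq G'\subseteq H$,*

1. *(monotonicity) $\nu(G)\le\nu(G')$;*
2. *(locality) if $\nu(G)=\nu(G')$, then $G$ and $G'$ have the same violators.*

*A* basis for $G$ *is a minimal $B\subseteq G$ with $\nu(B)=\nu(G)$. The* dimension *is the largest size of a basis.*

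By locality, adding any number of nonviolators to a set leaves its value unchanged.

Let $D$ and $S$ be disjoint finite sets. An *instance* is a pair $(D',S')$ of nonempty subsets of $D$ and $S$, which we identify with $D'\cup S'$.

DEFINITION 2.2. *A function $\omega$ on instances is a* DLP-type problem *if each $\omega(\cdot,S')$ is monotone and local, and each $\omega(D',\cdot)$ is monotone and local for the reversed order. It is* $(k,l)$-dimensional *if every instance has nonempty subsets $B\subseteq D'$ and $C\subseteq S'$, with $|B|\le k$ and $|C|\le l$, such that*
$$\omega(B,S')=\omega(D',S')=\omega(D',C).$$
*It meets the* VC *if, whenever two instances $G\subseteq G'$ have the same value, every violator of $G$ violates $G'$.*

These are the definitions of [8] with two conventions. We make no exceptions for infinite values, and we require the dimension bounds in every instance. Our DLP-type example also satisfies the definitions of [8] as written, on setting $\omega(\emptyset,S')=-\infty$ and $\omega(D',\emptyset)=\infty$.

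### 2.2. Earlier separations and borrowed tools.

The closest earlier result is due to Gärtner, Matoušek, Rüst, and Škovroň [6]. They exhibit a cyclic violator space on three elements, so that no LP-type problem has the same bases. This excludes one choice of bases but leaves open the use of larger ones. Matoušek [11] shows that removing degeneracy can force the dimension of an LP-type problem up by a constant factor. In learning theory, Simon [16] uses random tournaments to obtain a logarithmic gap between an ordered and an unordered notion of teaching. That is the nearest combinatorial analogue of our bound. We know of no earlier superconstant lower bound for LP-type formulations of a fixed-dimensional DLP-type problem.

Our hard instances come from a standard tournament, the lexicographic power of Condorcet's cyclic triangle. We use decision lists [13] and the duality method for sign-representing polynomials [3]. Lemma 3.4 is a form of the lexicographic composition used by Amenta [2]. Lemma 5.1 adapts the halving argument of Aho, Ullman, and Yannakakis [1]. The progress argument in Lemma 5.2 is modeled on Clarkson's [4].

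## 3. LP-type formulations and reductions.

Throughout, $H$ is finite and $F$ is a function on a family of subsets of $H$, called instances.

DEFINITION 3.1. *A* formulation *of $F$ is an LP-type problem $(H,\nu)$ with a map $\phi$ such that $\phi(B)=F(G)$ for every instance $G$ and every basis $B$ for $G$. The least dimension of a formulation is $\operatorname{lp}(F)$.*

We prove the lower bounds in a more permissive setting.

DEFINITION 3.2. *A* reduction *is an algorithm that knows $H$ and $F$ and accesses the instance $G$ only through finitely many adaptively chosen calls. A call specifies an LP-type problem $(K,\nu)$ on any finite set $K$, together with a map $\rho:2^H\to2^K$. It returns an arbitrary basis for $\rho(G)$. The call costs $q\delta$ if the problem has dimension $\delta$ and the membership of each constraint in $\rho(G)$ depends on the presence or absence of at most $q$ fixed elements of $H$. The* cost *of the reduction is the largest total cost of a run.*

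A formulation of dimension $\delta$ is a reduction of cost $\delta$.

A *decision list of width $r$* is a finite sequence of Boolean tests, each with an output and each reading at most $r$ fixed elements of $H$. On $G$ it gives the output of the first test that $G$ satisfies.

LEMMA 3.3. *There is a rule for answering calls under which every deterministic reduction of cost $r$ agrees on all instances with a decision list of width $r$.*

*Proof.* For each LP-type problem, fix a list of its bases in nonincreasing order of value. Answer a call with the first basis contained in $\rho(G)$. By monotonicity this is a basis for $\rho(G)$.

Order the transcripts $(B_1,\dots,B_j)$ that occur on instances lexicographically by these lists. To each transcript attach its output and the test "$B_i\subseteq\rho_i(G)$ for all $i$," which reads at most $r$ elements. An instance satisfies the test of its own transcript. Suppose it satisfies another one. At the first difference both transcripts answer the same call, and the instance's own basis comes earlier. ∎

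The next lemma is our means of constructing formulations.

LEMMA 3.4. *Suppose a deterministic procedure computes $F(G)$ from finitely many values $\nu_1(G),\nu_2(G),\dots$, where each LP-type problem $(H,\nu_i)$ may depend on the earlier values. Suppose that, for every $G\subseteq H$, the problems used have bases for $G$ of total size at most $\delta$. Then $\operatorname{lp}(F)\le\delta$.*

*Proof.* Let $\nu(G)$ be the sequence of values, ordered lexicographically. For $G\subseteq G'$, the first difference occurs in a common problem $\nu_i$, so $\nu$ is monotone. An element violates $G$ exactly when it does so in one of the problems used on $G$. Hence locality of the $\nu_i$ gives locality of $\nu$. The union of the bases produces the same run as $G$, so the dimension is at most $\delta$. The map $\phi$ runs the procedure on the basis. ∎

The question "is $h\in G$?" is an LP-type problem with basis $\{h\}$ or $\emptyset$. In Lemma 3.4 such a question therefore counts only when the answer is yes. In particular, a *scan*, which goes through a list until it finds an element of $G$, counts at most 1.

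## 4. The iterated triangle.

Let $t\ge1$. For distinct words $\sigma,\tau\in\mathbb Z_3^t$, say that $\sigma$ *beats* $\tau$ if $\sigma_i=\tau_i+1$ at the first position $i$ where they differ.

A *labeling* $\ell$ assigns an element of $\mathbb Z_3$ to every word of length less than $t$. Write $\tau_{<i}=\tau_1\cdots\tau_{i-1}$, and put
$$W(\ell)=\{\tau\in\mathbb Z_3^t:\ \tau_i\in\{\ell(\tau_{<i}),\,\ell(\tau_{<i})-1\}\text{ for all }i\}.$$
The word defined by $\sigma_i=\ell(\sigma_{<i})$ beats every other word of $W(\ell)$. We call it the *winner*.

Let $\mathcal W_t$ be the family of all sets $W(\ell)$, and let $aW$ denote $W$ with the letter $a$ prefixed to each word. For $t\ge2$, the members of $\mathcal W_t$ are the sets
$$aW\cup(a-1)W',\qquad a\in\mathbb Z_3,\quad W,W'\in\mathcal W_{t-1}.$$
The winner of such a set is $a$ followed by the winner of $W$.

DEFINITION 4.1. *The function $F$* encodes depth $t$ *if there are pairwise disjoint subsets $H_*$ and $H_\tau$ ($\tau\in\mathbb Z_3^t$) of $H$ with the following property. For every $W\in\mathcal W_t$, the set $G(W)=H_*\cup\bigcup_{\tau\in W}H_\tau$ is an instance, and $F(G(W))$ determines the winner of $W$.*

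THEOREM 4.2. *Suppose $F$ encodes depth $t$.*

1. *Every deterministic reduction computing $F$ has cost at least $t$. In particular, $\operatorname{lp}(F)\ge t$.*
2. *Every randomized reduction with error probability at most $\varepsilon<1/3$ on each instance has cost at least $(1/3-\varepsilon)t$.*

### 4.1. Proof of the lower bound.

Let $\chi(W)=1$ if the winner of $W$ ends in 0, and $\chi(W)=-1$ otherwise. Identify $W$ with its indicator vector.

LEMMA 4.3. *A real polynomial $p$ with $\chi(W)p(W)>0$ for all $W\in\mathcal W_t$ has degree at least $t$.*

*Proof.* For $t=1$ the function $\chi$ is not constant. Let $t\ge2$. By induction, no polynomial of degree at most $t-2$ has the sign of $\chi$ on $\mathcal W_{t-1}$. By Gordan's theorem of the alternative, there is a probability distribution $\mu$ on $\mathcal W_{t-1}$ such that
$$\mathbb E_\mu[\chi q]=0\quad\text{for all polynomials } q \text{ of degree at most } t-2.\tag{4.1}$$
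Taking $q=1$ shows that $\chi$ takes each sign with probability $1/2$.

Suppose that $p$ has degree at most $t-1$. Let *block $a$* consist of the variables whose words begin with $a$. Obtain $p_a$ from $p$ by setting all other variables to zero, and put $c_a=\mathbb E_{W\sim\mu}[\chi(W)p_a(aW)]$. Every monomial of $p-p_a$ contains a variable outside block $a$. So $p-p_a$ has degree at most $t-2$ in block $a$.

Draw $W,W'$ independently from $\mu$, and let $P=p(aW\cup(a-1)W')$. Applying (4.1) first with $W'$ fixed and then with $W$ fixed gives
$$\mathbb E[\chi(W)P]=c_a,\qquad \mathbb E[\chi(W')P]=c_{a-1}.$$
Since $\chi(W)P=|P|>0$,
$$c_a-c_{a-1}=\mathbb E\big[(1-\chi(W)\chi(W'))\,|P|\big]>0.$$
Summing over $a\in\mathbb Z_3$ gives $0>0$, a contradiction. ∎

*Proof of Theorem 4.2.* 1. A reduction of cost $r$ gives a decision list of width $r$. On the instances $G(W)$, its $j$th test is a 0/1-valued polynomial $T_j(W)$ of degree at most $r$. Let $e_j=\pm1$ be the value of $\chi$ implied by its output, chosen arbitrarily if none is implied. The first satisfied test determines the sign of $\sum_j e_j2^{-j}T_j$. Lemma 4.3 now gives $r\ge t$.

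2. Choose a labeling uniformly at random. By averaging and Lemma 3.3, a randomized reduction of cost $r$ gives a decision list of width $r$ that errs on $G(W(\ell))$ with probability at most $\varepsilon$. Let $T(\ell)$ be the first test satisfied by this instance.

Call $\ell$ *$i$-charged* if $T(\ell)$ reads an element of some $H_\tau$, where $\tau$ first differs from the winner at position $i$. The word $\tau$ need not belong to $W(\ell)$. A labeling is $i$-charged for at most $r$ values of $i$.

Fix $i$. Given a labeling with winner $\sigma$, let $\pi=\sigma_{<i}$. Changing the label of $\pi$ does not change the first $i-1$ letters of the winner. Thus the labelings are partitioned into triples $\{\ell_0,\ell_1,\ell_2\}$ that differ only at $\pi$, with $\ell_a(\pi)=a$.

In one triple, choose $a$ so that $T(\ell_a)$ is earliest in the list. The sets $W(\ell_a)$ and $W(\ell_{a+1})$ differ only in words beginning with $\pi(a-1)$ or $\pi(a+1)$. If $\ell_a$ is not $i$-charged, then $G(W(\ell_{a+1}))$ also satisfies $T(\ell_a)$. By the choice of $a$, this forces $T(\ell_{a+1})=T(\ell_a)$. The two winners differ, so the list errs on one of the two labelings.

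Every triple therefore contains an $i$-charged labeling or an error. Hence $\Pr[\ell\text{ is }i\text{-charged}]\ge1/3-\varepsilon$. Summing over $i$ completes the proof. ∎

### 4.2. A representation by three orders.

Let $n=3^t$. Define bijections $x,y,z:\mathbb Z_3^t\to\{0,\dots,n-1\}$ as follows. Replace each letter by the digit in the table, and read the result in base 3, most significant digit first.

| letter | 0 | 1 | 2 |
|---|---|---|---|
| $x$ | 1 | 0 | 2 |
| $y$ | 0 | 2 | 1 |
| $z$ | 0 | 1 | 2 |

*Observation 4.4.* If $\sigma$ beats $\tau$, then one of the following holds:

(a) $z(\tau)<z(\sigma)$, and at least one of $x(\tau)>x(\sigma)$ and $y(\tau)>y(\sigma)$ holds;

(b) $z(\tau)>z(\sigma)$, $x(\tau)>x(\sigma)$, and $y(\tau)>y(\sigma)$.

Indeed, all three comparisons are decided at the first differing position. The letter pairs $(1,0)$ and $(2,1)$ give (a), and $(0,2)$ gives (b).

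Let $\lambda_\sigma=(n+1)^{z(\sigma)}$. Define a matrix $A$ with rows $u_\sigma,v_\sigma$ and columns $s_\tau$ by
$$A[u_\sigma,s_\tau]=\lambda_\sigma\big(1+x(\tau)-x(\sigma)\big),\qquad A[v_\sigma,s_\tau]=\lambda_\sigma\big(1+y(\tau)-y(\sigma)\big).\tag{4.2}$$

LEMMA 4.5. *Let $W\in\mathcal W_t$ have winner $\sigma$. In the submatrix indexed by the words of $W$, column $s_\sigma$ has maximum $\lambda_\sigma$, and every other column has a larger maximum.*

*Proof.* Rows $u_\sigma$ and $v_\sigma$ have entry $\lambda_\sigma$ in column $s_\sigma$. Let $\tau\in W\setminus\{\sigma\}$.

In case (a), rows $u_\tau$ and $v_\tau$ have entries at most $n\lambda_\tau<\lambda_\sigma$. Column $s_\tau$ has an entry at least $2\lambda_\sigma$ in row $u_\sigma$ or $v_\sigma$.

In case (b), rows $u_\tau$ and $v_\tau$ are nonpositive in column $s_\sigma$. Column $s_\tau$ has the entry $\lambda_\tau>\lambda_\sigma$ in row $u_\tau$. ∎

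## 5. Two upper bounds.

A *certificate* is a pair $(P,Z)$ of disjoint subsets of $H$ such that all sets $G$ with $P\subseteq G\subseteq H\setminus Z$ are instances with the same value of $F$. We say that the certificate *fits* these sets.

LEMMA 5.1. *Suppose each instance is fitted by one of $M$ certificates, all with $|P|\le c$. Then $\operatorname{lp}(F)\le8c\ln M+1$.*

*Proof.* If $(P,Z)$ and $(P',Z')$ have different values, then $P$ meets $Z'$ or $P'$ meets $Z$. Otherwise both would fit $P\cup P'$.

We ask membership questions and keep the certificates consistent with the answers. Join two of them by an edge if their values differ, and let $\Phi$ be the number of edges. When $\Phi=0$, output the common value.

If $\Phi>0$, sample two certificates independently, with probabilities proportional to their degrees. The certificates of any one value form an independent set, so they have total probability at most $1/2$. The two samples therefore have different values with probability at least $1/2$. By symmetry, $P$ meets $Z'$ with probability at least $1/4$.

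Consequently some element $h$ of a remaining set $P$ belongs to $Z'$ with probability at least $1/(4c)$. Both answers for $h$ are still possible, so it has not been asked before. Ask it. A positive answer removes certificates of total degree at least $2\Phi/(4c)$, and hence at least $\Phi/(4c)$ edges. Initially $\Phi<M^2$, so there are at most $8c\ln M+1$ positive answers. Apply Lemma 3.4. ∎

The logarithm disappears when the improving supply elements are confined to a few intervals.

LEMMA 5.2. *Let $S$ be linearly ordered, and let $F(D',S')$ be nonincreasing in $S'$. Assume the following.*

1. *For each nonempty $U\subseteq S$ there is an LP-type problem on $D$, of dimension at most $k$, whose value at $D'\neq\emptyset$ determines $F(D',U)$ and a set $C\subseteq U$ with $|C|\le l$ and $F(D',C)=F(D',U)$.*
2. *For each instance $(D',S')$ there are at most $r$ intervals of $S$, all disjoint from $S'$, such that every $C\subseteq S$ with $F(D',C)<F(D',S')$ meets one of them.*

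*Then $\operatorname{lp}(F)\le(r+1)k+2rl$.*

*Proof.* Start with $U=S$ and perform $r$ rounds. In each round obtain $C$ from assumption 1. Starting at each element of $C$, scan $S$ in both directions, and delete from $U$ the elements found to be absent. After the last round, obtain $F(D',U)$ and output it. On a set that is not an instance, stop if the procedure cannot continue.

We always have $S'\subseteq U$. Thus $F(D',U)$ is at most $F(D',S')$, and it never decreases. While the inequality is strict, $C$ meets one of the $r$ intervals, and the round deletes that entire interval from $U$. No interval is met in two rounds. So equality holds after $r$ rounds, and Lemma 3.4 gives the bound. ∎

## 6. DLP-type problems of fixed dimension.

THEOREM 6.1. *Let $k,l\ge1$, and consider $(k,l)$-dimensional DLP-type problems with at most $N$ elements, where $N\ge9$.*

1. *Every such problem has $\operatorname{lp}(\omega)\le8(k+l)^2\ln N+1$.*
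2. *If $k+l\ge3$, some such problem meets the VC and has $\operatorname{lp}(\omega)\ge\lfloor\log_3N\rfloor-1$.*
3. *If $k=l=1$, every such problem has $\operatorname{lp}(\omega)\le2$.*

A *saddle* of a matrix is an entry that is least in its row and greatest in its column. For part 3 we use the following result of Gärtner, Morris, and Rüst [7]: an orientation of the Cartesian product of two complete graphs is acyclic if each nonempty subgrid has a unique sink.

LEMMA 6.2. *Suppose every nonempty submatrix of a matrix with rows $D$ and columns $S$ has a saddle, and let $F$ give its value. Then $F$ has a formulation of dimension at most 2 whose objective value determines $F$.*

*Proof.* For every $\lambda$, the entries exceeding $\lambda$ form a *chain graph*, that is, their row neighborhoods are nested. Otherwise some $2\times2$ submatrix would have no saddle.

We first break ties. If $E\subsetneq E'$ are chain graphs, then some edge of $E'\setminus E$ can be added to $E$ to give a chain graph. This is known [10], and we recall the argument. Among the rows with $E(d)\ne E'(d)$, choose $d$ with $E(d)$ largest. If no row has a strictly larger $E$-neighborhood, add any edge of $E'\setminus E$ in row $d$. Otherwise let $E(d^*)$ be the smallest strictly larger neighborhood. Then $E(d^*)=E'(d^*)$. The sets $E'(d)$ and $E'(d^*)$ are nested and both strictly contain $E(d)$. Add $(d,s)$ for some $s\notin E(d)$ that lies in both.

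Applying this between consecutive level sets refines the order of the entries to a strict order whose upper level sets are chain graphs. Every submatrix still has a saddle. To see this, let $\lambda$ be its largest row minimum. If every column had an entry exceeding $\lambda$, nestedness would give a row exceeding $\lambda$ everywhere. So some column has maximum at most $\lambda$, and it crosses the row attaining $\lambda$ in a saddle. This saddle is unique, and it is a saddle for the original entries too.

Orient each row toward smaller entries and each column toward larger ones. The sinks of subgrids are their saddles, so by [7] the orientation is acyclic. Number the pairs $\{d,s\}$ increasingly along it. The saddle of a submatrix then has the largest number in that submatrix. Give the singletons distinct smaller numbers, and give $\emptyset$ the smallest.

Let $\nu(G)$ be the largest number of a subset of $G$. This function is monotone and has bases of size at most 2. Its value determines the violators. If $G$ contains a pair, they are the rows and columns into which the saddle has an outgoing edge. If $G$ is nonempty and lies on one side, they are the elements of the other side and the singletons with larger numbers. Every element violates $\emptyset$. Thus $\nu$ is local. ∎

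*Proof of Theorem 6.1.* 1. For an instance, take $B,C$ from Definition 2.2. Let $P=B\cup C$, and let $Z$ be the set of violators of $(B,C)$. By monotonicity, $\omega(B,C)$ is the value of the instance, and the instance avoids $Z$. Conversely, suppose $(D'',S'')$ contains $P$ and avoids $Z$. Locality and monotonicity give
$$\omega(B,C)=\omega(B,S'')\le\omega(D'',S'')\le\omega(D'',C)=\omega(B,C).$$
So $(P,Z)$ is a certificate. There are at most $N^{k+l}$ of them, and Lemma 5.1 applies.

2. Exchanging $D$ with $S$ and reversing the order exchanges $k$ with $l$. It therefore suffices to treat $(2,1)$. Let $t=\lfloor\log_3N\rfloor-1$, and let $D$ and $S$ be the rows and columns of (4.2). Perturb the entries slightly to make them distinct. The $u$-rows remain increasing in $x$ and the $v$-rows in $y$.

For an instance, let $\lambda=\min_{s\in S'}\max_{d\in D'}A[d,s]=A[d^*,s^*]$. Let $X$ be the set of columns of the whole matrix on which every $u$-row of $D'$ is at most $\lambda$. Define $Y$ in the same way from the $v$-rows. These sets are initial segments in the orders $x$ and $y$, and $X\cap Y\cap S'=\{s^*\}$. Put
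$$\omega(D',S')=(\lambda,\,-|X|-|Y|),$$
ordered lexicographically. For fixed $\lambda$, the sets $X,Y$ do not depend on $S'$ and shrink as $D'$ grows. So both monotonicity conditions hold.

A column is a violator exactly when it lies in $(X\cap Y)\setminus\{s^*\}$. A $u$-row is a violator exactly when it exceeds $\lambda$ somewhere on $X$, and likewise for a $v$-row and $Y$. Nested instances of equal value have the same $\lambda,s^*,X,Y$, and hence the same violators. This proves both locality conditions and the VC.

For the dimension, take $C=\{s^*\}$. Suppose $d^*$ is a $u$-row; the other case is symmetric. Then $X$ ends at $s^*$, so $d^*$ alone defines $X$. Let $B$ consist of $d^*$ and, if $D'$ has $v$-rows, one that alone defines $Y$. Both $(B,S')$ and $(D',C)$ have the same $\lambda,X,Y$ as $(D',S')$.

By Lemma 4.5, $\omega$ encodes depth $t$ with $H_\tau=\{u_\tau,v_\tau,s_\tau\}$. Apply Theorem 4.2.

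3. Definition 2.2 shows that $\omega(D',S')$ equals both the max-min and the min-max of the entries $\omega(\{d\},\{s\})$ over $D'\times S'$. Apply Lemma 6.2. ∎

## 7. The discrete 1-center problem in a normed space.

Fix a norm on $\mathbb R^m$. The set $D$ consists of points $d$ with weights $w_d>0$, and $S$ consists of candidate centers. Let
$$F(D',S')=\min_{s\in S'}\max_{d\in D'}w_d\|s-d\|.$$
The norm is *polyhedral* if it is a maximum of finitely many linear functions.

THEOREM 7.1. *The largest value of $\operatorname{lp}(F)$ over inputs with at most $N$ elements is*

1. *$O(1)$ if the norm is polyhedral and either the weights are equal or $m=1$;*
2. *$\Theta(\log N)$ if the norm is polyhedral, $m\ge2$, and the weights are arbitrary;*
3. *$\Theta(N)$ if the norm is not polyhedral, with equal or arbitrary weights.*

*For every norm with $m\ge2$ and every $t\ge1$, some weighted input with $3^{t+1}$ elements encodes depth $t$.*

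Let $\Gamma$ be the set of derivatives of the norm at the unit vectors where it is differentiable. A finite convex function on $\mathbb R^m$ is differentiable on a dense set [14, Theorem 25.5]. It follows that $\|s\|=\sup_{g\in\Gamma}g(s)$ for all $s$. Hence $\Gamma$ spans the dual space, and $\Gamma$ is infinite unless the norm is polyhedral. Every member of $\Gamma$ has dual norm 1.

LEMMA 7.2. *Let $g\in\Gamma$, $a>0$, and $b\in\mathbb R$. For $\varepsilon>0$ there is a point of weight $\varepsilon a$ whose weighted distance to each fixed $s$ is $1+\varepsilon(ag(s)+b)+o(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* Let $g$ be the derivative at the unit vector $e$, so $g(e)=1$. Take the point $-\frac{1+\varepsilon b}{\varepsilon a}e$. Its weighted distance to $s$ is $\|e+\varepsilon(as+be)\|$, which has the stated expansion. ∎

*Proof of Theorem 7.1.* We begin with the last assertion. Choose linearly independent $g_1,g_2\in\Gamma$, and centers $s_\tau$ with $g_1(s_\tau)=x(\tau)$ and $g_2(s_\tau)=y(\tau)$. Each row of (4.2) has the form $ag_j(s)+b$ with $a>0$. Lemma 7.2 gives demand points whose weighted distances to the centers are $1+\varepsilon A[d,s]+o(\varepsilon)$.

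Let $H_\tau$ consist of $s_\tau$ and the points for $u_\tau$ and $v_\tau$. If $W$ has winner $\sigma$, Lemma 4.5 shows that the radius of $G(W)$ is $1+\varepsilon\lambda_\sigma+o(\varepsilon)$. There are finitely many $W$, so for small $\varepsilon$ the radius determines $\sigma$. Theorem 4.2 gives the lower bound in part 2.

For the upper bound in part 2, write $\|s\|=\max_{1\le j\le f}g_j(s)$. Consider an instance with radius $\lambda$ and optimal center $s^*$. For each $j$, let $d_j\in D'$ minimize $g_j(d)+\lambda/w_d$, and call the minimum $b_j$. Set $P=\{s^*,d_1,\dots,d_f\}$ and
$$Z=\{d\in D:w_d\|s^*-d\|>\lambda\}\cup\{s\in S:g_j(s)<b_j\text{ for all }j\}.$$
The instance avoids $Z$, since a center in $Z$ would give it a radius below $\lambda$. In any set that contains $P$ and avoids $Z$, the center $s^*$ achieves radius at most $\lambda$, and every center has weighted distance at least $\lambda$ from some $d_j$. So $(P,Z)$ is a certificate. Since $\lambda=F(P)$, it is determined by $(s^*,d_1,\dots,d_f)$. Lemma 5.1 gives $\operatorname{lp}(F)=O(f^2\log N)$.

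For part 1 with equal weights, use $f$ scans to find a minimizer of each $g_j$ on $D'$. These points determine the radius achieved by every center. One more scan finds the best center in $S'$, so $\operatorname{lp}(F)\le f+1$. The case $m=1$ is Theorem 9.1 with $p=1$.

For part 3, let $r=\lfloor N/2\rfloor\ge2$, and take distinct $g_1,\dots,g_r\in\Gamma$. None is a positive multiple of another. Regard them as vectors, and let $s_i$ be the Euclidean unit vector in direction $g_i$. By the Cauchy–Schwarz inequality there are numbers $b_i$ with
$$g_i(s_j)+b_i<0<g_i(s_i)+b_i\qquad(j\ne i).$$
Lemma 7.2 with $a=1$ gives equally weighted points $d_i$ whose weighted distance is above 1 from $s_i$ and below 1 from every other $s_j$. Thus $F(H)>1>F(H\setminus\{d_i\})$. A basis for $H$ that omitted $d_i$ would also be a basis for $H\setminus\{d_i\}$, which is impossible in a formulation. Hence $\operatorname{lp}(F)\ge r$. The bound $\operatorname{lp}(F)\le N$ follows by asking about every element. ∎

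In the instances $G(W)$, the center $s_\sigma$ is the unique optimum for small $\varepsilon$. The bounds of Theorem 4.2 therefore hold also when only an optimal center is required.

## 8. Simple stochastic games.

A game has *controlled vertices*, each owned by Max or Min, and two sinks with payoffs 0 and 1. An *action* at a controlled vertex is a probability distribution over the controlled vertices and sinks, that is, an edge to a chance vertex. The game is *stopping* if every choice of one action per vertex leads to a sink with probability 1.

In a stopping game, both players have optimal strategies that use one action per vertex. The value vector is the unique solution of the *optimality equations*, which equate the value of a vertex with the best expected value, for its owner, of one of its actions [5, 15].

Let $H$ be the set of all actions. An instance is a subset with at least one action at each controlled vertex, and $F$ is its value vector.

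THEOREM 8.1. *Fix $k,l\ge1$, and consider stopping games with $k$ Max vertices, $l$ Min vertices, and at most $N$ actions. The largest value of $\operatorname{lp}(F)$ is at most 4 if $k=l=1$, and is $\Theta(\log N)$ otherwise. For $(k,l)=(2,1)$ and every $t\ge1$, some game with $3^{t+1}$ actions encodes depth $t$.*

This is consistent with the LP-type formulation of games in [9]. Holding the actions of one player fixed builds them into the objective function, whereas Definition 3.1 treats the actions of both players as input.

*Proof.* For an instance, let $P$ contain one optimal action at each vertex. Let $Z$ consist of the actions in $H$ that are strictly better for their owner against the value vector. That vector solves the optimality equations of every set that contains $P$ and avoids $Z$. So $(P,Z)$ is a certificate determined by $P$, and Lemma 5.1 gives the logarithmic upper bound.

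If $k=l=1$, the payoffs from either starting vertex form a matrix in which every submatrix has a saddle. Lemmas 6.2 and 3.4 give $\operatorname{lp}(F)\le4$.

For the lower bound, let Min own vertex 0 and Max own vertices 1 and 2. Put $n=3^t$, $R=2^{n+2}$, and $\theta_\tau=2^{z(\tau)-n}$. Each word $\tau$ contributes a set $H_\tau$ of three actions.

- Action $u_\tau$ at vertex 1 stops with probability $R^{-x(\tau)}$ and otherwise moves to vertex 0. When it stops, it reaches the sink of payoff 1 with probability $\theta_\tau$.
- Action $v_\tau$ at vertex 2 is the same, with $y$ in place of $x$.
- Action $s_\tau$ at vertex 0 moves to vertex 1, vertex 2, and the sink of payoff 0 with probabilities proportional to $R^{x(\tau)}$, $R^{y(\tau)}$, and 1.

Every action reaches a sink with positive probability, so the game is stopping. Let $W$ have winner $\sigma$, and write $\theta=\theta_\sigma$. We claim that the values of $G(W)$ are
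$$V_0=\frac{2\theta}3,\qquad V_1=V_0+\frac{\theta}{3}R^{-x(\sigma)},\qquad V_2=V_0+\frac{\theta}{3}R^{-y(\sigma)}.$$

Against this vector, action $u_\tau$ yields $V_0+R^{-x(\tau)}(\theta_\tau-V_0)$, which equals $V_1$ for $\tau=\sigma$. For any other $\tau\in W$, apply Observation 4.4. In case (a) we have $\theta_\tau\le\theta/2<V_0$, so the action yields less than $V_0$. In case (b) it yields at most $V_0+R^{-x(\sigma)-1}$, which is less than $V_1$ because $1/R<\theta/3$. So the equation at vertex 1 holds. The same argument applies at vertex 2.

Action $s_\tau$ yields
$$V_0+\frac\theta3\cdot\frac{R^{x(\tau)-x(\sigma)}+R^{y(\tau)-y(\sigma)}-2}{R^{x(\tau)}+R^{y(\tau)}+1}.$$
For $\tau=\sigma$ this is $V_0$. For any other $\tau\in W$, one exponent in the numerator is at least 1, so the action yields more than $V_0$. This proves the claim.

The value $V_0$ determines $\sigma$, so the game encodes depth $t$. Exchanging the players and the sinks gives the case $(1,2)$. For larger $k,l$, add vertices with a single action leading to a sink, and put these actions in $H_*$. Theorem 4.2 completes the proof. ∎

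## 9. Problems with linearly ordered supply.

### 9.1. The discrete weighted $p$-center problem on the line.

Here $D$ and $S$ consist of points of $\mathbb R$, and $F(D',S')$ is the minimum of $\max_{d\in D'}\min_{s\in C}w_d|s-d|$ over nonempty $C\subseteq S'$ with $|C|\le p$.

THEOREM 9.1. *For this problem, $\operatorname{lp}(F)\le4p^2+3p+1$.*

*Proof.* We verify Lemma 5.2 with $k=2p+1$ and $l=r=p$. Let $J_d=\{s\in\mathbb R:w_d|s-d|<\lambda\}$. The greedy algorithm for piercing intervals gives the following fact.

($*$) $F(D',U)\ge\lambda$ if and only if one of the sets $J_d\cap U$, $d\in D'$, is empty, or $p+1$ of them are nonempty and pairwise disjoint.

*Assumption 1.* Let $\nu(\emptyset)=-\infty$. Otherwise let $\nu(D')$ be the lexicographically least vector $(\lambda,-c_1,\dots,-c_p)$ such that $c_1\le\dots\le c_p$ lie in $U$ and serve $D'$ within weighted distance $\lambda$. This function is monotone. A point is a violator exactly when this solution does not serve it, so $\nu$ is local.

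At the optimal $\lambda$, the centers are the greedy ones. That is, $c_i$ is the least right endpoint of a set $\{s\in U:w_d|s-d|\le\lambda\}$ missed by the earlier centers, or $\max U$ if there is no such set. Given the earlier centers, the demand point defining $c_i$ prevents any larger choice of $c_i$. These at most $p$ points, together with at most $p+1$ points from ($*$), have the same value as $D'$. So the dimension is at most $2p+1$.

*Assumption 2.* Apply ($*$) with $U=S'$ and $\lambda=F(D',S')$. If some $J_d$ misses $S'$, the single interval $J_d\cap S$ will do. Otherwise let $J_1,\dots,J_{p+1}$ have disjoint nonempty traces on $S'$, numbered from left to right. The $p$ intervals $J_i\cap J_{i+1}\cap S$ avoid $S'$.

A solution of radius less than $\lambda$ has a center in some $J_i\cap J_j$ with $i<j$. If $j>i+1$, the interval $J_i\cup J_j$ would contain the trace of $J_{i+1}$, contrary to disjointness. Thus $j=i+1$, as required. ∎

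### 9.2. Line transversals with prescribed slopes.

Now $D$ consists of axis-parallel rectangles, each with an interior reference point, and $S\subset\mathbb R$ consists of slopes. The value $F(D',S')$ is the least common scaling factor, about the reference points, at which the rectangles of $D'$ have a line transversal with slope in $S'$. This is Problem 10.7 of [8] for nonvertical directions.

THEOREM 9.2. *For this problem, $\operatorname{lp}(F)\le52$.*

*Proof.* Let $d=[c_1-\alpha,c_1+\alpha']\times[c_2-\beta,c_2+\beta']$ have reference point $(c_1,c_2)$. For $s\ge0$, the least factor at which $d$ meets the line of slope $s$ and intercept $b$ is
$$f_d(s,b)=\max\left\{\frac{sc_1+b-c_2}{\beta'+s\alpha},\ \frac{c_2-sc_1-b}{\beta+s\alpha'}\right\}.$$
A mirrored formula holds for $s<0$. On each of these two half-planes, the sets $\{f_d<\lambda\}$ and $\{f_d\le\lambda\}$ are convex. Hence the slopes that improve on an instance form at most two intervals. This is assumption 2 of Lemma 5.2 with $r=2$.

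For assumption 1, let $\nu(\emptyset)=-\infty$. Otherwise let $\nu(D')$ be the lexicographically least $(\lambda,s,b)$ with $s\in U$ and $f_d(s,b)\le\lambda$ for all $d\in D'$. As before, $\nu$ is monotone and local, and we may take $l=1$.

To bound its dimension, fix the optimal $\lambda$, one half-plane, and one of the relations $<$ and $\le$. Let $I(D')$ be the projection on the $s$-axis of the intersection of the corresponding sublevel sets. By Helly's theorem on each vertical line,
$$I(D')=\bigcap_{d,d'\in D'}I(\{d,d'\}).$$
The sets on the right are intervals, so two of them already cut out $I(D')\cap U$.

The four choices together use at most 16 rectangles. These rectangles have the same optimal $\lambda$ and the same least optimal slope as $D'$. They also have the same intercept. Indeed, for fixed $s$ a maximum of functions $f_d(s,\cdot)$ is convex and piecewise linear with no horizontal piece, so its minimizer is unique. Lemma 5.2 with $k=16$ gives the bound. ∎
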